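# Spatial Cloaking in the Local Setting: Nearly Tight Bounds on Rounds, Budget and Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—Personalized local differential privacy lets a user disclose a safe region while hiding her position inside it. A region offers the cover of a crowd only if other people are in it, and in the local setting nobody knows in advance where they are. We study protocols that leave each of $n$ users, except with probability $\delta$, $\epsilon$-hidden in an axis-parallel box holding at least $K$ users. There is no trusted anonymizer and no cryptography, but messages must be relayed faithfully.**

We determine the optimal range-counting error up to polylogarithmic factors. The results assume users in general position on a fine cyclic grid, $\delta\le n^{-9}$, and $K$ between logarithmic and $n/16$. For constant $\epsilon$, fixed dimension $d$ and $r$ rounds, the error is $n^{(d-1)/(2d)}(K+n^{1/2^{r-1}})^{1/(2d)}$. When the map is ordered along a closed curve ($d=1$) and rounds are unlimited, the budget has a threshold. For $\epsilon\le0.04/\sqrt n$, every protocol errs by $n/2$. From a polylogarithmic factor above this value up to $\epsilon=1$, the optimal error is $\min\{K^{2/3},\sqrt K/\epsilon\}$. The lower bounds hold for fully interactive protocols.

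## I. Introduction

Traffic, weather and mobility services need to know how their users are spread over a map. Under local differential privacy (LDP), even a single count over $n$ users has error of order $\sqrt n$ [3], [4]. Chen, Li, Qin, Kasiviswanathan and Jin [5] proposed *personalized local differential privacy* (PLDP) as a way around this cost. Each user announces a *safe region* from a public taxonomy and randomizes only within it. The noise at a place then comes only from users whose regions cover that place.

PLDP takes the regions as given. Spatial cloaking [11], with which [5] compares itself, has a rule for choosing them: a region should hold at least $K$ people. Combining the two is circular. A user cannot disclose a small region until it is known to be populated, and small populations cannot be counted until users disclose small regions. Classical cloaking gives all positions to a trusted anonymizer. Kroshnin and Suvorikova [14] recently showed that interaction can take its place: users descend a hierarchical partition, and noisy counts decide when they may continue.

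This raises three questions. First, how accurate can such a protocol be? Second, how many rounds does it need? Third, how much privacy budget does it need, and how much accuracy does that budget buy? The difficulty for lower bounds is that no user has a fixed privacy constraint. What she may reveal depends on what the others have already revealed.

**Contributions.** We answer these questions up to polylogarithmic factors. The error bounds below are for data in general position, in the parameter regime of Section III-D.

- **Rounds.** For constant $\epsilon$, $r$ rounds yield regions of about $K+n^{1/2^{r-1}}$ users, and no protocol does better even on uniformly random data. We determine the resulting error in every fixed dimension. Along a curve it falls from $\sqrt n$ to $\sqrt K$ in $O(\log\log n)$ rounds.
- **Budget.** Along a closed curve, one initial report with $\epsilon$ just above $n^{-1/2}$ suffices. Users who afterwards disclose only exact regions attain error $K^{2/3}$. The optimal error above the threshold is $\min\{K^{2/3},\sqrt K/\epsilon\}$, and below it no protocol beats the trivial answer.
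- **Personalized crowds.** Along a curve and for constant $\epsilon$, suppose user $i$ demands a crowd of $K_i$. The optimal error is $\sqrt H$, where $H$ is the largest integer such that $H$ users demand at least $H$.
- **Fixed taxonomies.** If regions must be nodes of a fixed binary tree or quadtree, the worst-case error stays $\Omega(\sqrt n)$ for any number of rounds. The gains above require boundaries that adapt to the data.

Section II discusses earlier work, and Section III states the model and the main theorems. Section IV gives the protocols, Section V the lower bounds, and Section VI concludes.

## II. Related Work

**Spatial Cloaking.** Cloaking with a trusted anonymizer originates in [11]. Personalized crowd sizes appear in [8], and partitions along a space-filling curve in [13]. The anonymizer has been replaced by proximity measurements among peers [12] and by homomorphic encryption [16]. Crowd-blending privacy [9] combines crowds with indistinguishability for a trusted curator.

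**Local Differential Privacy.** Our randomizer combines the frequency oracle idea of [2] with the hierarchical Hadamard reports of [6]. We also use a standard fact behind the $\sqrt n$ lower bound: independent inputs remain independent given the transcript [4]. PLDP [5] and block-structured LDP [1] relax LDP to regions fixed before the protocol starts.

**Data-Dependent Regions.** The closest work is the semi-local model of [14], which finds density-dependent regions one level per round from Laplace-perturbed indicators. The idea of shrinking regions as noisy counts certify them is theirs, and we do not claim the model as new. Our contribution is its quantitative limits, for which we know of no earlier lower bounds.

Repeated square-root splitting is a classical device in parallel algorithms [15]. Random intervals were proposed as a privacy mechanism in [7]. Our exponent $2/3$ corresponds to the cube-root rate for interval-censored data [10].

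## III. Preliminaries and Problem Formulation

### A. Protocols

The universe is $\mathcal L=\mathbb Z_D^d$, where $D=2^h\ge2$ and $d$ is fixed. An *arc* is a set of cyclically consecutive residues, and a *box* is a product of $d$ arcs. There are at most $D^{2d}$ nonempty boxes.

The case $d=2$ is a map with rectangular regions. The case $d=1$ is a map ordered along a closed space-filling curve, or by the leaves of a taxonomy. In the latter ordering every taxonomy node is an arc.

User $i\in\{1,\dots,n\}$ has position $l_i$. We write $c(R)$ for the number of users in $R$. Let $M$ be the largest number of users who share a value of any one coordinate. The data are in *general position* if $M=1$.

In each round, every user posts a message from a finite alphabet on a public board. The message may depend on her position, her private coins and all earlier rounds. Public coins are posted at the start. We read each round one message at a time. Every transcript prefix $\pi$ then has probability

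$$\Pr[\pi\mid l_1,\dots,l_n]=q_0(\pi)\prod_i q_i(\pi,l_i).\tag{1}$$

Here $q_i(\pi,l)$ is the probability that user $i$, if at $l$, would send her messages in $\pi$ when shown the others. We suppress $\pi$, and mean the full transcript unless stated otherwise.

### B. Crowd-Safe Protocols

Throughout, $0<\epsilon\le1$. A box $\tau$ is *flat* for user $i$ if $q_i(l)\le e^\epsilon q_i(l')$ for all $l,l'\in\tau$. This is the PLDP inequality for the observed transcript.

*Definition 3.1:* A protocol is $(K,\epsilon,\delta)$-*crowd-safe* if the following holds for every dataset and every user $i$. With probability at least $1-\delta$, some box $\tau\ni l_i$ with $c(\tau)\ge K$ is flat for $i$.

The personalized version replaces $K$ by $K_i$. Crowd-safety is weaker than LDP, which is the case $\tau=\mathcal L$. It hides a position only within its region.

The definition also covers formulations through neighboring datasets. Suppose that moving user $i$ within a prescribed box of at least $K$ users is $(\epsilon,\delta)$-indistinguishable in both directions. For each $l$ in that box, the ratio $q_i(l)/q_i(l_i)$ lies outside $[e^{-2\epsilon},e^{2\epsilon}]$ with probability at most $2\delta/(1-e^{-\epsilon})$. A union bound gives crowd-safety with parameters $4\epsilon$ and $2|\mathcal L|\delta/(1-e^{-\epsilon})$.

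### C. Threat Model

The server and all observers see the whole board and may have arbitrary background knowledge. Users follow the protocol, and the board is authentic. Some such assumption is needed, since a server that can invent all other participants can make any empty region appear crowded.

### D. Problem Definition and Main Results

The server outputs an estimate $\hat c(R)$ for every box $R$. Its *error* is $\max_R|\hat c(R)-c(R)|$. This bounds the maximum absolute error of [5] at every level of a taxonomy of boxes.

Let $\mathrm{err}(r)$ be the least error that an $r$-round crowd-safe protocol guarantees with probability $0.95$ on every dataset in general position. Write $\mathrm{err}(\infty)$ when any finite number of rounds is allowed. Privacy is always required on *all* datasets.

Put $\lambda=\ln(8n^2D^{2d}/\delta)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\lambda$. The letter $C$ denotes a sufficiently large constant depending only on $d$. The *standard regime* is

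$$n\ge C,\qquad D\ge n^3,\qquad \delta\le n^{-9},\qquad C\log D\le K\le n/16 .$$

*Theorem 3.1 (Rounds):* In the standard regime with constant $\epsilon$, for every $r\ge1$,
$$\mathrm{err}(r)=\tilde\Theta\Big(n^{\frac{d-1}{2d}}\big(K+n^{1/2^{r-1}}\big)^{\frac1{2d}}\Big).$$

*Theorem 3.2 (Budget):* In the standard regime, if $\epsilon\le0.04/\sqrt n$ then $\mathrm{err}(\infty)\ge n/2$. If $d=1$ and $C\lambda^{5/2}/\sqrt n\le\epsilon\le1$, then
$$\mathrm{err}(\infty)=\tilde\Theta\big(\min\{K^{2/3},\ \sqrt K/\epsilon\}\big).$$

*Theorem 3.3 (Personalized crowds):* Let $d=1$, let $\epsilon$ be constant, and let $n,D,\delta$ be as in the standard regime. Given demands $K_i\le n$, let $H$ be the largest integer such that at least $H$ users have $K_i\ge H$. If $H\ge C$, then $\mathrm{err}(\infty)=\tilde\Theta(\sqrt H)$. The upper bound takes $O(\log\log n)$ rounds. In general position it also gives user $i$, with probability $1-\delta$, a region of $O(K_i)+\tilde O(\sqrt H)$ users.

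## IV. The Cloaking Framework

### A. Count Estimation

A *report* with budget $\eta\le1$ is formed as follows. The user draws $k\in\{0,\dots,h\}^d$ and $z\in\{0,1\}^{dh}$ uniformly. Let $a\in\{0,1\}^{dh}$ encode the corner of the dyadic box with sides $2^{k_1},\dots,2^{k_d}$ that contains her. She posts $(k,z,y)$, where $y$ is $(-1)^{\langle a,z\rangle}$ with its sign flipped with probability $1/(1+e^\eta)$. This message is $\eta$-LDP.

Every box $R$ is a disjoint union of at most $(4h)^d$ dyadic boxes. Fix such a decomposition and define
$$Y_i(R)=(h+1)^d\,\frac{e^\eta+1}{e^\eta-1}\;y\sum_{a'}(-1)^{\langle a',z\rangle},$$
where $a'$ ranges over the corners of the pieces of shape $k$. By orthogonality of characters, $\mathbb E\,Y_i(R)=\mathbf 1\{l_i\in R\}$. Also $|Y_i(R)|\le A:=3(4h(h+1))^d/\eta$. Hoeffding's inequality gives the following.

*Lemma 4.1:* If a set $U$ of users is fixed before their reports are drawn, then with probability at least $1-2e^{-\lambda}$,
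$$\Big|\sum_{i\in U}\big(Y_i(R)-\mathbf 1\{l_i\in R\}\big)\Big|\le A\sqrt{2\lambda|U|}.$$

Suppose each user has announced a box containing her, called her *cell*. Let $U_R$ be the users whose cell meets both $R$ and its complement. The server estimates
$$\hat c(R)=\#\{i:\text{the cell of }i\text{ lies in }R\}+\sum_{i\in U_R}Y_i(R).\tag{2}$$
The error bound $A\sqrt{2\lambda|U_R|}$ can be computed from the board.

### B. Shrinking Regions in Few Rounds

Consider a non-wrapping box with $N$ occupants, all of whom have announced it and sent reports. Summing their $Y_i$ estimates the count of each sub-box within $\Delta=A\sqrt{2\lambda N}$.

For $g\ge2$, the *$g$-split* of the box has steps $k=1,\dots,d$. Step $k$ cuts each current box into $g$ slabs along coordinate $k$. For $j=1,\dots,g-1$, the $j$-th cut follows the first coordinate value at which the estimate for the part up to that value reaches $jN/g^k$.

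The split is *accepted* if all cuts exist, $N/g^d\ge\max\{2K,4\Delta\}$, and all $g^d$ parts have estimates in $[\frac34,\frac54]\cdot N/g^d$.

*Lemma 4.2:* Suppose all sub-box estimates are within $\Delta$.

(a) Each part of an accepted split has count in $[\frac12,\frac32]\cdot N/g^d$, and hence at least $K$.

(b) If $N/g^d\ge2K+4(d+2)(\Delta+M)$, the split is accepted, and each part has count within $(d+1)(\Delta+M)$ of $N/g^d$.

*Proof:* Part (a) is immediate. For (b), we show that each box after step $k$ has count within $(k+1)(\Delta+M)$ of $N/g^k$.

By induction, a box entering step $k$ has estimate at least $N/g^{k-1}-(k+1)(\Delta+M)\ge(g-1)N/g^k$. So all its cuts exist. One coordinate value holds at most $M$ users, so the count before the $j$-th cut is within $\Delta+M$ of $jN/g^k$. Each slab but the last therefore deviates by at most $2(\Delta+M)$, and the last by at most $(k+1)(\Delta+M)$. The final estimates deviate by at most $(d+2)(\Delta+M)\le N/(4g^d)$. ∎

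**Algorithm 1** Region refinement

1. Start with the partition $\{\mathcal L\}$.
2. In each round $t=1,\dots,r$, every user posts her cell in the current partition and a fresh report with budget $\epsilon/r$.
3. After each round $t<r$, replace each cell by its accepted split with the largest $g$. Keep the cell if there is none.
4. Answer queries by (2), using the last round.

We may assume $r\le\lceil\log_2\log_2n\rceil+1$, because at that value $n^{1/2^{r-1}}\le2$.

*Theorem 4.1:* For $K\le n$, Algorithm 1 is $(K,\epsilon,\delta)$-crowd-safe. On every dataset, with probability at least $1-\delta$, each final cell holds at least $K$ and at most
$$N_{\max}=O(K+M)+\tilde O\big(\epsilon^{-2}n^{1/2^{r-1}}\big)$$
users, and the error is $\tilde O\big(\epsilon^{-1}n^{(d-1)/(2d)}N_{\max}^{1/(2d)}\big)$.

*Proof:* Each round has at most $n$ occupied cells. Apply Lemma 4.1 conditionally on earlier rounds and take a union bound. All estimates meet their error bounds with probability at least $1-\delta/2$, and we assume this event.

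*Privacy.* The function $q_i$ is the indicator of user $i$'s last cell times $r$ report probabilities. That cell is therefore flat. It holds at least $K$ users by Lemma 4.2(a).

*Cell sizes.* Treat a kept cell as a split with $g=1$, and put $S=2K+4(d+2)(\Delta+M)$. By Lemma 4.2(b), the chosen $g$ is at least $\frac12(N/S)^{1/d}$. Each part thus holds at most $\frac32 2^dS$ users. The largest cell size $N_t$ after $t$ refinements satisfies
$$N_t\le\max\{X,\ B\sqrt{N_{t-1}}\},\qquad X=O(K+M),\quad 1\le B=O(A\sqrt\lambda).$$
Since $B\sqrt X\le\max\{X,B^2\}$, induction gives $N_t\le\max\{X,B^2n^{1/2^t}\}$. Take $t=r-1$.

*Error.* Fix a hyperplane between two consecutive values of a coordinate. It crosses at most $g^{d-1}$ parts of a $g$-split. The sum of $c(\cdot)^{1-1/d}$ over these parts is at most
$$g^{d-1}\big(3N/(2g^d)\big)^{1-1/d}\le\tfrac32N^{1-1/d}.$$
Over the crossed final cells the sum is therefore at most $(3/2)^rn^{1-1/d}$. These cells hold at most $(3/2)^rn^{1-1/d}N_{\max}^{1/d}$ users. Every cell contributing to $U_R$ is crossed by one of the at most $2d$ hyperplanes bounding $R$. Since $(3/2)^r=O(\log n)$, Lemma 4.1 gives the claim. ∎

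This proves the upper bound of Theorem 3.1.

*Proof of the upper bound of Theorem 3.3:* At most $H$ users have $K_i>H$. They keep the cell $\mathcal L$ and send one report in the last round of Algorithm 1, which the others run with $K=H$. If $n<2H$, everybody keeps $\mathcal L$. Estimate (2) has a public error bound $\alpha$ that is valid on every dataset. In general position $\alpha=\tilde O(\sqrt H)$.

In one further round, user $i$ scans her cell and cuts it whenever the estimate for the current piece reaches $K_i+\alpha$. She merges the remainder with the last piece and announces the piece containing her. If there is no cut, she keeps her cell. Each piece holds at least $K_i$ users, and in general position at most $2(K_i+2\alpha)+1$. ∎

### C. Cloaking from a Vanishing Budget

Let $d=1$. We now spend the budget on certifying four large arcs. After that, random groups of users disclose their cells in *different* safe partitions, and sampling takes the place of noise.

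**Parameters.** Let $K'=\max\{K,C_0\lambda^3\}$ for a large constant $C_0$. Let $N_*$ be the number of the form $n/2^j$ in $[2K',4K')$. Put
$$s=\lceil N_*^{1/3}\rceil,\qquad T=(4h+1)(\lceil\log_2n\rceil+s),\qquad \xi(N)=5\sqrt{\lambda TN}.$$
Then $T=O(\lambda N_*^{1/3})$, so $N_*\ge10^7\lambda T$ when $C_0$ is large.

Each user joins one of $T$ groups uniformly at random and posts its number. Let $c_g(I)$ count the members of group $g$ in $I$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$,
$$|T\,c_g(I)-c(I)|\le\sqrt{2\lambda T c(I)}+\lambda T\le\xi(N)\tag{3}$$
for all groups $g$, all $N\ge N_*$ and all arcs $I$ with $c(I)\le6N$. Because (3) holds for all these arcs at once, we may choose arcs adaptively.

**Measurements.** A *skeleton at scale $N$* is a partition of the cycle into arcs $B_1,\dots,B_{n/N}$, called blocks, each with count in $[N/2,3N/2]$. The number of blocks is a multiple of four, and indices are cyclic. Write $\xi=\xi(N)$.

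First, the members of an unused group announce their blocks. This gives estimates $\hat N_j$ within $\xi$ of $c(B_j)$.

Next, suppose we have chosen a prefix $I_j$ of $B_j$ for every $j$ in one residue class modulo 4. An unused group announces its cells in the partition formed by the arcs
$$B_{j-1}\cup I_j\qquad\text{and}\qquad(B_j\setminus I_j)\cup B_{j+1}\cup B_{j+2}.$$
Each of these arcs contains a whole block. By (3), $Tc_g(B_{j-1}\cup I_j)-\hat N_{j-1}$ measures $c(I_j)$ within $2\xi$.

A *search* for targets $t_j\in(0,\hat N_j]$ runs binary search on the prefix length in all blocks at once, using at most $4h$ groups. The empty prefix is measured as $0$ and the whole block as $\hat N_j$. In each block the search returns a prefix measured at $t_j$ or more, whose predecessor is measured below $t_j$. In general position, the count of this prefix is within $3\xi$ of $t_j$.

**Algorithm 2** Cloaking from one noisy report

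1. Every user posts a report with budget $\epsilon/2$. Compute the $4$-split of $\mathcal L$, and halt if it is not accepted. Set $N=n/4$.
2. While $N>N_*$, obtain the $\hat N_j$, search for the targets $\hat N_j/2$, and cut each block there. Estimate the left part by its measurement and the right part by subtraction from $\hat N_j$. Halt unless all these estimates lie in $[\frac34,\frac54]\cdot N/2$. Otherwise halve $N$.
3. At scale $N_*$, obtain the $\hat N_j$. Run $s$ searches in parallel, with targets $k\hat N_j/s$ for $k=1,\dots,s$.
4. Refine each group's partition by cutting between any two adjacent final blocks that lie wholly in the same cell. Unused groups take the final skeleton as their partition. Every user posts her refined cell and a report with budget $\epsilon/2$.

*Theorem 4.2:* Let $d=1$, $K\le n/16$ and $\epsilon\ge C\lambda^{5/2}/\sqrt n$. Algorithm 2 is $(K,\epsilon,\delta)$-crowd-safe and takes $O(\log D\log n)$ rounds. In general position, with probability at least $1-\delta$, every final cell holds $O(K+\lambda^3)$ users and the error is $\tilde O(\min\{K^{2/3},\sqrt K/\epsilon\})$. The bound $\tilde O(K^{2/3})$ does not use the reports of Step 4.

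*Proof:* The hypotheses give $N_*\le n/4$, and $\Delta\le n/200$ in Step 1. At most $T$ groups are used. Assume (3) and the bounds of Lemma 4.1, which together hold with probability at least $1-\delta$.

*Privacy.* By Lemma 4.2(a), Step 1 halts or produces a skeleton. The estimates in Step 2 have error at most $3\xi(N)\le N/8$, so each iteration also halts or produces a skeleton. This holds on every dataset.

Every announced cell contains a whole block, and hence at least $N_*/2\ge K$ users. A user's cells are nested. So $q_i$ is a constant times the indicator of her last cell times at most two report probabilities. Her last cell, or $\mathcal L$ if she announced none, is flat.

*No halting in general position.* By Lemma 4.2(b), Step 1 is accepted, and its blocks deviate from $n/4$ by a relative amount of at most $0.1$. In Step 2, each part has count within $4\xi(N)$ of half its parent's count. The relative deviation therefore grows by at most $40\sqrt{\lambda T/N}$. Summed over $N=2N_*,4N_*,\dots$, this is below $0.04$. Estimation adds at most $0.01$, so every test passes.

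*Cell sizes.* A refined cell consists of one whole final block and parts of at most its two neighbors. It holds at most $4.5N_*$ users.

*Error.* Each user in $U_R$ lies within two blocks of a block containing an end of $R$. Thus $|U_R|=O(N_*)$, and (2) has error $\tilde O(\sqrt K/\epsilon)$.

For the other bound, let $\xi=\xi(N_*)=\tilde O(K^{2/3})$. Estimate a prefix of a final block by the largest target in Step 3 whose returned prefix it contains, or by $0$ if there is none. Comparing with the next target shows that the error is at most $\xi'=3\xi+2N_*/s$. By taking differences, any arc $I$ within three consecutive blocks gets an estimate $\tilde c(I)$ with error at most $6\xi'$.

For each group $g$, a query arc $R$ consists of whole cells of that group and at most two arcs $I$, each inside one cell. The group's count in the whole cells is known exactly. Estimate each $c_g(I)$ by $\tilde c(I)/T$. By (3), this has error at most $(\xi+6\xi')/T$. Summing over all groups gives error at most $2(\xi+6\xi')=\tilde O(K^{2/3})$.

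The server uses the estimator with the smaller bound. ∎

## V. Lower Bounds

### A. Tools

We use three consequences of (1).

**(F1)** If positions are independent with laws $p_i$, they remain independent given any prefix. The posterior $\mu_i$ has density $f_i=q_i/\mathbb E_{p_i}q_i$ with respect to $p_i$. Replacing each $p_i$ by a law $w_ip_i$ multiplies the probability of the prefix by $\prod_i\mu_i(w_i)$, where $\mu(w)=\mathbb E_\mu w$.

**(F2)** If user $i$ is at $l$, then $q_i(l')/q_i(l)$ is a nonnegative supermartingale for every $l'$. Hence so is $1/f_i(l)$.

**(F3)** If $\tau$ is flat for $i$, then $f_i\le e/p_i(\tau)$ on $\tau$.

*Lemma 5.1:* Let $P,Q$ be transcript laws with $Q(\pi)/P(\pi)\ge\prod_i(1+X_i)$ on the support of $P$. If $\mathbb E_P(\sum X_i)^2$ and $\mathbb E_P\sum X_i^2$ are at most $10^{-4}$, then $P$ and $Q$ have total variation distance at most $0.13$.

*Proof:* With probability at least $0.98$, both $|\sum X_i|\le0.1$ and $\sum X_i^2\le0.01$. Then $Q/P\ge\exp(\sum X_i-\sum X_i^2)\ge0.89$. The distance equals $\mathbb E_P(1-Q/P)_+$. ∎

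*Lemma 5.2:* Let $m$ users be independent and uniform on a cube of side $D'\ge m$, with any other users fixed. Suppose $C\le S\le m$, and $\Pr[f_i(l_i)>m/S]\le0.01$ for each of the $m$ users. Then with probability at least $0.4$ the error is $\Omega\big(\sqrt m\,(S/m)^{1/(2d)}\big)$.

*Proof:* Call user $i$ *spread* if $\mu_i\{f_i>m/S\}\le1/4$. By two applications of Markov's inequality, at least half of the $m$ users are spread with probability at least $0.92$. Fix such a transcript.

Let $w=\lceil D'(S/m)^{1/d}/8\rceil$, so that $w\le D'(S/m)^{1/d}/4$. For a spread user, any cube of side $2w$ has posterior mass at most $2^{-d}+1/4\le3/4$. Two independent samples from $\mu_i$ therefore differ by at least $w$ in some coordinate with probability at least $1/4$.

Choose a coordinate and a threshold uniformly, and let $R$ be the part of the cube below the threshold. It separates the two samples with probability at least $w/(4dD')$. This probability equals $\mathbb E_R\,2\mu_i(R)(1-\mu_i(R))$. Hence some box $R$ satisfies
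$$V:=\sum_i\mu_i(R)(1-\mu_i(R))\ge\frac{m(S/m)^{1/d}}{128d}\ge\frac S{128d}.$$

Given the transcript, $c(R)$ is a sum of independent Bernoulli variables with variance $V$. By the Berry–Esseen theorem, it lies in any given interval of length $\sqrt V$ with probability at most $0.4+O(V^{-1/2})\le1/2$. So the error exceeds $\sqrt V/2$ with conditional probability at least $1/2$. ∎

*Lemma 5.3:* In the standard regime, with independent uniform positions, user $i$ lies in a flat box of mass at least $K/(6n)$ with probability at least $1-2n^{-9}$.

*Proof:* By the Chernoff bound, a box of smaller mass holds $K$ or more users with probability at most $2^{-K}$. We have $D^{2d}2^{-K}\le n^{-9}$. Now apply crowd-safety. ∎

### B. The Number of Rounds

A user must stay hidden in a large box as long as the board is compatible with her neighborhood being empty. If everyone is hidden in large boxes, then small neighborhoods can still be emptied unnoticed. We alternate these two observations.

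For a distribution $p$, let $B(l,a)$ be the union of all boxes that contain $l$ and have mass less than $a$. Let $\Gamma\ge1$ satisfy $p(B(l,a))\le\Gamma a$ for all $l$ and $a$.

For $d=1$, the value $\Gamma=2$ works for *every* $p$: take the two arcs reaching farthest left and right. For uniform $p$ in any dimension, $\Gamma=(4(h+1))^d$ works. Indeed, round the sides up to powers of two. The boxes of each rounded shape lie in one box centered at $l$, of mass at most $4^da$.

*Theorem 5.1:* Let an $r$-round protocol be crowd-safe with $K\ge2$ and $\delta\le n^{-9}$. Let the positions be independent with law $p$. Put $n_t=n^{1/2^{t-1}}/(50\Gamma)^2$. If $n_r\ge1$, then for every user $i$,
$$\Pr\big[f_i(l_i)>2en/n_r\big]\le5r/n .$$

*Proof:* A second subscript denotes the number of completed rounds. Note that $n_{t+1}=\sqrt{n_t}/(50\Gamma)$ and $n\ge2500$. Let $G_0$ be the sure event, and for $t\ge1$ let
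$$G_t=\big\{\mu_{j,t}\{f_{j,t}>2en/n_t\}\le1/n\ \text{ for all }j\big\}.$$

Fix $t<r$, a user $i$ and a position $l$ with $p(l)>0$. Put $a=n_{t+1}/n$, $B=B(l,a)$ and $b=p(B)\le\Gamma a<1$. Under $P$, user $i$ is at $l$ and the others have law $p$. Under $Q$, user $i$ is at $l$ and the others have law $p$ conditioned on avoiding $B$. Let $F$ be the event $f_{i,t+1}(l)>2e/a$. We show that
$$P(F\cap G_t)\le5n^{-3}.\tag{4}$$

*Step 1: $Q(F)\le2\delta$.* Under $Q$, a box containing $l$ and another user is not contained in $B$, so it has mass at least $a$. By crowd-safety and (F3), $1/f_{i,r}(l)\ge a/e$ with probability at least $1-\delta$. On $F$, the supermartingale $1/f_i(l)$ is below $a/(2e)$. It then ends below $a/e$ with conditional probability at least $1/2$. Thus $Q(F)/2\le\delta$.

*Step 2: emptying $B$ is hard to notice.* The event $F$ depends only on the first $t$ rounds and on user $i$'s next message. By (1), the likelihood ratio of $Q$ to $P$ on these data is
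$$Z=\prod_{j\ne i}\frac{1-X_j}{1-b},\qquad X_j=\mu_{j,t}(B).$$
For $t=0$ we have $Z=1$, and (4) follows. For $t\ge1$, consider also
$$W=\prod_{j\ne i}\frac{1+X_j}{1+b}.$$
By (F1), $W$ is a likelihood ratio. So $\mathbb E_PW=1$ and $P(W>n^3)\le n^{-3}$.

Suppose that $G_t$ holds and $W\le n^3$. We have $nb\le\sqrt{n_t}/50$, and therefore
$$X_j\le\frac{2enb}{n_t}+\frac1n\le\frac1{4\sqrt{n_t}}=:m\le\frac14 .$$
From $x\le2\ln(1+x)$ on $[0,1]$ we get $\sum_jX_j\le2(3\ln n+nb)$. Since $ZW\ge\prod_j(1-X_j^2)$,
$$\ln Z\ge-\ln W-2m\sum_jX_j\ge-3\ln n-4m(3\ln n+nb)\ge-6\ln n-\tfrac1{50}.$$
Hence $Z\ge n^{-6}/2$. It follows that $P(F\cap G_t)\le n^{-3}+2n^6Q(F)\le5n^{-3}$, which is (4).

*Step 3: induction.* Averaging (4) over $l\sim p$ gives
$$\mathbb E\big[\mathbf 1_{G_t}\,\mu_{i,t+1}\{f_{i,t+1}>2en/n_{t+1}\}\big]\le5n^{-3}.$$
Markov's inequality and a union bound over $i$ give $\Pr[G_t\setminus G_{t+1}]\le5/n$. So $G_{r-1}$ fails with probability at most $5(r-1)/n$. The last display for $t=r-1$ completes the proof. ∎

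*Corollary 5.1:* In the standard regime, let the positions be independent and uniform, or independent with any common law if $d=1$. Suppose that, with probability at least $1/2$, a box computed from the transcript contains user $i$ and holds $O(K)$ users. Then $r\ge\log_2\log_Kn-O(1)$. Conversely, for constant $\epsilon$, $K\ge\lambda^C$ and $M\le K$, Algorithm 1 finds such boxes in $\log_2\log_Kn+O(1)$ rounds.

*Proof:* By the Chernoff bound, with high probability every box holding $O(K)$ users has mass $O(K/n)$. If $n_r\ge1$, Theorem 5.1 shows that a set of that mass computed from the transcript contains $l_i$ with probability at most $O(K/n_r)+5r/n$. So in all cases $n_r=O(K)$, which gives $n^{1/2^{r-1}}\le K^{O(1)}$. The converse is Theorem 4.1 with $n^{1/2^{r-1}}\le\sqrt K$. ∎

*Proof of the lower bound of Theorem 3.1:* Take independent uniform positions. They are in general position with probability at least $1-d/n$. By Lemma 5.3, (F3) and Theorem 5.1, Lemma 5.2 applies with $m=n$ and $S=\max\{K/6,n_r/2\}/e$. ∎

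*Proof of the lower bound of Theorem 3.3:* Place $H$ users with $K_i\ge H$ independently and uniformly in a half $J$ of the cycle. Fix the other users at distinct positions outside $J$.

Consider the flat arc guaranteed to one of these $H$ users. Either it reaches an end of $J$, or it lies in $J$ and contains all $H$ of them. Except with probability $0.01$, it therefore covers at least a $1/400$ fraction of $J$. By (F3), Lemma 5.2 applies with $m=H$ and $S=H/(400e)$. ∎

### C. Small Budgets

*Theorem 5.2:* In the standard regime with $d=1$, $\mathrm{err}(\infty)=\Omega(\min\{K^{2/3},\sqrt K/\epsilon\})$.

*Proof:* Let the positions be independent with uniform law $p$. Norms are taken with respect to $p$. Put $a=K/(6n)$.

For an integer $u$ chosen below, let $\phi$ equal $1$ on $\{1,\dots,u\}$, $-1$ on $\{u+1,\dots,2u\}$, and $0$ elsewhere. Put $b=u/D$, $w=nb$ and $\phi_\theta(l)=\phi(l-\theta)$.

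Changing $p$ to $(1+\phi_\theta)p$ gives the likelihood ratio $\prod_i(1+X_i(\theta))$, where $X_i(\theta)=\mu_i(\phi_\theta)$. By conditional independence, $\mathbb EX_iX_j=\mathbb E\,\phi_\theta(l_i)\phi_\theta(l_j)=0$ for $i\ne j$. To use Lemma 5.1 it thus suffices to bound $\mathbb E\sum_iX_i(\theta)^2$. We do so on average over $\theta$.

Fix a transcript and a user $i$. Let $F$ be the union of her flat arcs of mass at least $a$. Choose a minimal cover of $F$ by such arcs $I_k$. No point lies in three of them. Put $v_k=\min_{I_k}f_i$ and $g=\max_kv_k\mathbf 1_{I_k}$, and write
$$f_i=g+(f_i\mathbf 1_F-g)+f_i\mathbf 1_{F^c}.$$
We bound the contribution of each term to the $L^2$ norm of $\theta\mapsto X_i(\theta)$.

*First term.* We have $a\sum_kv_k\le\sum_k\mu_i(I_k)\le2$. So the jumps of $g$ have total size at most $4/a$. Let $\Phi(l)=D^{-1}\sum_{1\le j\le l}\phi(j)$. This is a tent of height $b$, and $\|\Phi\|_2^2\le2b^3$. Summation by parts gives
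$$\mathbb E_p[g\phi_\theta]=\sum_l\big(g(l)-g(l+1)\big)\Phi(l-\theta),$$
whose norm is at most $(4/a)\sqrt{2b^3}$.

*Second term.* By flatness it lies between $0$ and $\epsilon f_i\mathbf 1_F$. By (F3) its squared norm is at most $e\epsilon^2/a$. Since $\|\phi\|_1=2b$, Young's inequality bounds its contribution by $2b\epsilon\sqrt{e/a}$.

*Third term.* It contributes at most $\mu_i(F^c)\le1$, which has expectation at most $2n^{-9}$ by Lemma 5.3.

Consequently some $\theta$ satisfies
$$\mathbb E\sum_iX_i(\theta)^2\le3n\Big(\frac{32b^3}{a^2}+\frac{4e\epsilon^2b^2}{a}+2n^{-9}\Big)=O\Big(\frac{w^3}{K^2}+\frac{\epsilon^2w^2}K+n^{-8}\Big).$$
Choose $u$ so that $w$ is within $1$ of a small constant times $\min\{K^{2/3},\sqrt K/\epsilon\}$. Then Lemma 5.1 applies, and $w\ge400$ because $K$ is large.

Under $p$, the arc on which $\phi_\theta=-1$ holds at least $w/2$ users with probability at least $0.99$. Under the other law it is empty. Both laws give general position with probability $1-O(1/n)$. An error below $w/4$ would distinguish them with advantage above $0.8$, a contradiction. ∎

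The next theorem shows that below the threshold the refinement cannot start. It does not follow directly from lower bounds for LDP, since a crowd-safe protocol need not satisfy LDP.

*Theorem 5.3:* In the standard regime, if $\epsilon\le0.04/\sqrt n$ then $\mathrm{err}(\infty)\ge n/2$.

*Proof:* We may assume $\epsilon=0.04/\sqrt n$. Put $\gamma=e^{2\epsilon}$ and $\delta'=\delta/(1-e^{-\epsilon})\le n^{-8}$. Fix a position $u$, and let $P$ be the transcript law when everybody is at $u$. Consider the processes $\rho_i^v=q_i(v)/q_i(u)$. Two facts hold.

(i) If user $i$ is at $v$ and the others are at $u$, then $\rho_i^v$ ever exceeds $\gamma$ with probability at most $\delta'$.

(ii) If user $i$ is at $u$ and the others are at $v$, then $\rho_i^v$ ever falls below $1/\gamma$ with probability at most $\delta'$.

In both cases the guaranteed flat box contains $u$ and $v$. So the final ratio lies in $[e^{-\epsilon},e^\epsilon]$ with probability at least $1-\delta$. By (F2), after the stated crossing it ends in this range with conditional probability at most $e^{-\epsilon}$. This proves (i) and (ii).

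*Step 1: a potential.* Fix a dataset $(v_1,\dots,v_n)$ and write $\rho_i=\rho_i^{v_i}$. Let $\bar\rho_i$ equal $\rho_i$ until it first exceeds $\gamma$, and equal $\gamma$ from then on. Under $P$ this is a supermartingale starting at $1$. By (1) and (i), its final expectation is at least $1-\delta'$. Define
$$W=\prod_i(\gamma+\gamma^{-1}-\bar\rho_i).$$
Each factor is at least $1/\gamma$, and initially $W\le e^{5n\epsilon^2}\le1.01$.

While $W<\omega$, a message of user $i$ raises $W$ in expectation by at most $\gamma\omega$ times the expected decrease of $\bar\rho_i$. These decreases total at most $n\delta'$. Stopping when $W$ reaches $\omega$ gives
$$P(W\text{ ever reaches }\omega)\le1.01/\omega+\gamma n\delta'.\tag{5}$$
On $[1/\gamma,\gamma]$, convexity gives $1/\rho\le\gamma+\gamma^{-1}-\rho$. So until some $\rho_i$ leaves this interval, each $1/\rho_i$ is at most the corresponding factor of $W$.

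*Step 2: no ratio leaves.* Take all $v_i=v$ and $\omega=n^2$. Consider the first time that some $\rho_i^v$ leaves $[1/\gamma,\gamma]$.

If it leaves upward, the prefix is likelier under the dataset in (i) than under $P$. Such exits have $P$-probability at most $n\delta'$ in total.

If it leaves downward and $W$ has so far stayed below $\omega$, then $\prod_{j\ne i}\rho_j^v\ge1/(\gamma\omega)$. This product is the likelihood ratio of the dataset in (ii) to $P$. Such exits have $P$-probability at most $n\gamma\omega\delta'$ in total.

Together with (5), this shows that for each $v$ an exit has probability $O(n^{-2})$.

*Step 3: the error.* Let $R$ be a box covering half of $\mathcal L$. One of the events $\hat c(R)\ge n/2$ and $\hat c(R)<n/2$ has $P$-probability at least $1/2$. Call it $F$. Choose a dataset $(v_i)$ in general position, with $c(R)=0$ in the first case and $c(R)=n$ in the second.

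By Step 2 and a union bound over its $n$ positions, no $\rho_i^{v_i}$ leaves $[1/\gamma,\gamma]$, except with $P$-probability $O(1/n)$. By (5) with $\omega=4$, the likelihood ratio $\prod_i\rho_i^{v_i}$ is at least $1/4$, except with $P$-probability $0.2525+O(1/n)$. On this dataset $F$ therefore has probability at least $(0.2475-O(1/n))/4>0.05$. On $F$ the error is at least $n/2$. ∎

Theorems 4.2, 5.2 and 5.3 together prove Theorem 3.2.

### D. Fixed Taxonomies

*Theorem 5.4:* In the standard regime, suppose the box in Definition 3.1 must be a node of the fixed tree that repeatedly halves all $d$ coordinates. Then every protocol has worst-case error $\Omega(\sqrt n)$.

*Proof:* Take two opposite children of the root. Choose $u_1,\dots,u_n$ in the first and $v_1,\dots,v_n$ in the second, all in general position. Let $P$ be the transcript law for $(u_i)$. Put $\rho_i=q_i(v_i)/q_i(u_i)$ and $\bar\rho_i=\rho_i\mathbf 1\{\rho_i\le e\}$.

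If user $i$ alone moves to $v_i$, her guaranteed flat node must be the root. By (1), $\mathbb E_P\bar\rho_i\ge1-\delta$. Also $\mathbb E_P\bar\rho_i^2\le e$, and $\mathbb E_P\bar\rho_i\bar\rho_j\le1$ for $i\ne j$.

Now move each user independently with probability $\theta=0.005/\sqrt n$. The likelihood ratio is at least $\prod_i(1+X_i)$, where $X_i=\theta(\bar\rho_i-1)$. We have $\mathbb EX_i^2\le2\theta^2$ and $\mathbb EX_iX_j\le2\delta\theta^2$, so Lemma 5.1 applies. The second child holds no users under $P$, and with high probability $\Omega(\sqrt n)$ users after the move. ∎

## VI. Conclusion

We have determined, up to polylogarithmic factors, how accurately users in general position can be counted when each must stay hidden in a box of $K$ people and nobody is trusted with their positions. For constant $\epsilon$, each round takes the square root of the attainable crowd size until it reaches $K$. On a closed curve, a budget just above $n^{-1/2}$ starts this process and already gives error $K^{2/3}$, while a constant budget gives $\sqrt K$.

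The results are theoretical, and the logarithmic factors are large. The upper bound for small budgets uses the cyclic order. The optimal error for small $\epsilon$ remains open when $d\ge2$ or when the number of rounds is also limited.
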